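# The Critical Horizon for Schrödinger Potential Estimation in Unpaired Data Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

Puchkin, Suchkov, Naumov and Belomestny showed that a Schrödinger coupling can be learned from two unpaired samples of size $n$ with Kullback–Leibler error of order $1/n$, up to logarithms. They assume a bounded source, a sub-Gaussian target, and an Ornstein–Uhlenbeck reference with horizon $T\gtrsim\log\log n$. They suggest that this horizon is necessary and ask about unbounded sources and heavy-tailed targets. We show that, for general tails, the minimax risk over $D$-parameter classes of potentials is $(D+\sqrt{DW_n})/n$ up to a factor $\log^{3/2}n$, where $W_n\in[1,n]$ is an explicit function of the tails and the horizon. Empirical risk minimization attains this rate. The lower bound holds for Gaussian mixture potentials in which only the weights are unknown. Consequently, the fast rate is available only beyond a critical horizon, which is an explicit constant for sub-Gaussian marginals, of order $\log\log n$ for sub-exponential ones, and of order $\log n$ for polynomial tails.

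## 1 Introduction

In unpaired data translation, a learner observes i.i.d. samples $Z_1,\dots,Z_n$ from a source density $\rho_0$ and $Y_1,\dots,Y_n$ from a target density $\rho_T$ on $\mathbb R^d$. The aim is to recover the Schrödinger coupling $\pi^*$, that is, the coupling of $\rho_0$ and $\rho_T$ closest in relative entropy to the endpoint law of a reference process. As in Puchkin et al. (2026), the reference is the Ornstein–Uhlenbeck (OU) process. After an affine change of coordinates, it solves
$$
dX_t^0=-bX_t^0\,dt+dW_t,\qquad 0\le t\le T .
$$
Its transition density $\mathsf q_T(\cdot\,|\,x)$ is that of $\mathcal N(e^{-bT}x,\sigma_T^2I_d)$, where $\sigma_T^2=(1-e^{-2bT})/(2b)$. The only term of $\log \mathsf q_T(y\,|\,x)$ that involves both arguments is $\kappa\langle x,y\rangle$, with
$$
\kappa=\frac{b}{\sinh (bT)} .
$$

Write $\mathcal T_T[f](x)=\int f(y)\,\mathsf q_T(y\,|\,x)\,dy$. A log-potential is a function $\varphi:\mathbb R^d\to\mathbb R$ with $\mathcal T_T[e^\varphi]<\infty$. It defines the coupling
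$$
\pi^\varphi(x,y)=\frac{\rho_0(x)\,\mathsf q_T(y\,|\,x)\,e^{\varphi(y)}}{\mathcal T_T[e^\varphi](x)} ,
$$
and we assume that $\pi^*=\pi^{\varphi^*}$ for some log-potential $\varphi^*$. Given a class $\Phi$, the empirical risk minimizer (ERM) is $\widehat\pi=\pi^{\widehat\varphi}$, where
$$
\widehat\varphi\in\operatorname*{argmin}_{\varphi\in\Phi}\Big\{\frac1n\sum_{j=1}^n\log\mathcal T_T[e^\varphi](Z_j)-\frac1n\sum_{i=1}^n\varphi(Y_i)\Big\}.
$$

Puchkin et al. (2026) prove an oracle inequality for $\mathsf{KL}(\pi^*,\widehat\pi)$ with a remainder of nearly order $1/n$. They require that $\rho_0$ has bounded support, that $\rho_T$ is sub-Gaussian, and that $bT\gtrsim\log\log n$. We determine how far the first two conditions can be relaxed, and what the third must then become.

**Contribution.**

- We prove an oracle inequality for the ERM at every horizon, with unbounded and heavy-tailed marginals allowed (Theorem 1).
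- We prove a matching lower bound for all estimators (Theorem 2). It holds even when $\rho_0$ is known.
- We compute the critical horizon and the rates below it (Section 4). For a bounded source and a sub-Gaussian target, the $\log\log n$ term is unnecessary. For a sub-exponential source and a sub-Gaussian target, the threshold is $bT=\frac12\log\log n+O(1)$. For polynomial tails, a horizon of order $\log\log n$ gives only the rate $n^{-1/2}$, up to logarithms.

**Notations.** The pair $(X,Y)$ has law $\pi^*$, and $n\ge8$ throughout. The sign $\lesssim$ hides absolute constants. We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, and $a_\pm=(\pm a)\vee0$. A random vector $\xi$ is sub-Gaussian with variance proxy $\mathtt v^2$ if $\mathbb Ee^{\langle u,\xi-\mathbb E\xi\rangle}\le e^{\mathtt v^2\|u\|^2/2}$ for all $u$.

## 2 Related work

Korotin et al. (2024) introduced the ERM over Gaussian mixture potentials, known as LightSB, and proved an $n^{-1/2}$ bound for compactly supported marginals. The faster rate of Puchkin et al. (2026) is the result closest to ours. Two of their ideas are our starting point: the risk controls a conditional variance of $\varphi-\varphi^*$, and fast rates follow if this quantity controls the full variance. For general tails there is no uniform comparison of the two variances, and we quantify the resulting loss.

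Huang (2026) extends the $n^{-1/2}$ bound to Gaussian mixture marginals. For a fixed parametric model, he also finds the limit law of $n$ times the error, which exhibits a cost of unpaired data. We show that, uniformly over a tail class, this cost can be a power of $n$. Puchkin et al. (2025) estimate the terminal marginal, and Belomestny et al. (2026) bound a fixed-point residual. Both assume a compactly supported source. Patarusau et al. (2026) study a low-dimensional data model.

For empirical entropic transport, Rigollet and Stromme (2025) prove $1/n$ rates with compact supports. Gonzalez and Mena (2026) do so when one marginal is finitely supported and the other is sub-Gaussian, and give a $1/n$ lower bound for a barycentric projection. We know of no earlier lower bound showing that the tails change the exponent of the risk for a parametric class of potentials. A balance between tails and growth of the cost appears in Eckstein (2025), as a sufficient condition for exponential convergence of Sinkhorn's algorithm.

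Our variance inequality (Lemma B.2) is an integrated counterpart of the spectral gap bound of Hopf (1963) for kernels with bounded cross-ratios. Its remainder has the form used in weak Poincaré inequalities (Röckner and Wang, 2001). Bounding potentials by Jensen's inequality is standard; see Mena and Niles-Weed (2019).

## 3 Main Result

The upper bound needs one condition on the coupling.

**Assumption 1.** The expectations $\mathbb E\|X\|$, $\mathbb E\|Y\|$ and $\mathbb E\|X\|\|Y\|$ are finite.

We can then define
$$
h(x,y)=\kappa\langle x-\mathbb EX,\;y-\mathbb EY\rangle,\qquad S=\mathbb E\,h(X,Y),\qquad V_n=\mathbb E\big[n\wedge e^{h(X,Y)}\big].
$$
Lemma B.1 shows that $S\ge0$. For the condition on the class, put
$$
g_\theta=\varphi_\theta-\varphi^*,\qquad \ell_\theta=\log\mathcal T_T[e^{\varphi_\theta}]-\log\mathcal T_T[e^{\varphi^*}].
$$

**Assumption 2.** The class is $\Phi=\{\varphi_\theta:\theta\in\Theta\}$ for a closed set $\Theta\subseteq[-1,1]^D$. There are $\Lambda\ge1$, $F_0\in L_1(\rho_0)$ and $F_T\in L_1(\rho_T)$ such that, for all $\theta,\theta'\in\Theta$,
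$$
|\ell_\theta|\le F_0,\quad |g_\theta|\le F_T,\quad |\ell_\theta-\ell_{\theta'}|\le\Lambda F_0\|\theta-\theta'\|_\infty,\quad |g_\theta-g_{\theta'}|\le\Lambda F_T\|\theta-\theta'\|_\infty .
$$

The quadratic growth and Lipschitz conditions of Puchkin et al. (2026) imply Assumption 2 with quadratic $F_0$ and $F_T$, whenever the marginals have second moments (Appendix A).

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $T>0$ and $\delta\in(0,1)$. Take any $B\ge1$ with $\mathbb E(F_0(X)-B)_++\mathbb E(F_T(Y)-B)_+\le\delta B/n$, and set*
$$
\Upsilon(n,\delta)=B\,\frac{D+e^{3S}\sqrt{DV_n}}{n}\,\log\frac{\Lambda n}{\delta},\qquad \Delta=\inf_{\varphi\in\Phi}\mathsf{KL}(\pi^*,\pi^\varphi).
$$
*Whatever the dependence between the two samples, with probability at least $1-\delta$,*
$$
\mathsf{KL}(\pi^*,\widehat\pi)-\Delta\lesssim\sqrt{\Upsilon(n,\delta)\,\Delta}+\Upsilon(n,\delta).
$$

The term $\sqrt{DV_n}$ is the effect of the tails. To show that it cannot be improved, we replace the support radius by two non-increasing functions $R_0,R_T:(0,1]\to(0,\infty)$. We suppose that $R_T(u)\ge\mathtt v\sqrt{\log(e/u)}$ for some $\mathtt v>0$, so that Gaussian tails are allowed for the target. Consider marginals such that
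$$
\mathbb P\big(\|X-\mathbb EX\|>R_0(u)\big)\le u,\qquad \mathbb P\big(\|Y-\mathbb EY\|>R_T(u)\big)\le u\qquad\text{for all }u\in(0,1].\tag{1}
$$
Let $\mathfrak F_D$ be the collection of all classes $\Phi=\{\varphi_\theta:\theta\in[-1,1]^D\}$ with $\|\varphi_\theta-\varphi_{\theta'}\|_\infty\le\|\theta-\theta'\|_\infty$. The minimax risk is
$$
\mathfrak R_n=\sup_{\Phi\in\mathfrak F_D}\ \inf_{\widetilde\pi}\ \sup_{(\rho_0,\varphi^*)}\ \mathbb E\,\mathsf{KL}(\pi^*,\widetilde\pi).
$$
The inner supremum is over sources $\rho_0$ and log-potentials $\varphi^*\in\Phi$ for which (1) holds, and the two samples are independent. The estimator has the form $\widetilde\pi(x,y)=\rho_0(x)\widetilde\pi(y\,|\,x)$, where $\widetilde\pi(y\,|\,x)$ is any Markov kernel computed from the samples and from $\rho_0$.

**Theorem 2.** *Let $D\le n$ and $d\ge D\wedge4\log^3n$. Put $H(u)=\kappa R_0(u)R_T(u)$, suppose that $\bar S=\int_0^1H(u)\,du<\infty$, and define*
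$$
W_n=\sup_{0<u\le1}\;u\,\big(n\wedge e^{H(u)}\big).
$$
*Then*
$$
\frac{D+\sqrt{DW_n}}{n}\ \lesssim\ \mathfrak R_n\ \lesssim\ e^{6\bar S}\,\frac{D+\sqrt{DW_n}}{n}\,\log^{3/2}n .
$$
*The ERM attains the upper bound. The lower bound holds for one known source density and a LightSB class with $2D+1$ components whose means and covariances are known.*

**Remark.** The second term is caused by the absence of pairs. If the $(Z_i,Y_i)$ are i.i.d. draws from $\pi^*$, the ERM is a conditional maximum likelihood estimator with bounded log-likelihood ratios. Its risk on $\mathfrak F_D$ is then $O(D\log n/n)$ for all tails and all horizons, by the usual Bernstein argument.

## 4 Critical Horizons

In this section $T$ is bounded away from zero and $n$ is large. The sign $\approx$ denotes equality up to powers of $\log n$ and constants that depend on the fixed parameters.

We first keep the sub-Gaussian target of Puchkin et al. (2026) and let the source be sub-Gaussian too.

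**Corollary 3.** *Let $\rho_0$ and $\rho_T$ be sub-Gaussian with variance proxies $\mathtt v_0^2$ and $\mathtt v_T^2$, and put $\tau=2b\,\mathtt v_0\mathtt v_T/\sinh(bT)$.*

1. *If $\tau<1$, then $e^{3S}\sqrt{V_n}\le(1-\tau^2)^{-2d}$ for every $n$.*
2. *If $\tau\ge1$ and $d,D,T$ are fixed, then the minimax risk, with (1) replaced by these sub-Gaussian conditions, satisfies $\mathfrak R_n\approx n^{-\frac12-\frac1{2\tau}}$.*

Thus the fast rate extends to sub-Gaussian sources if and only if $\sinh(bT)\ge2b\,\mathtt v_0\mathtt v_T$. The factor in part 1 is at most $4$ once $\sinh(bT)\ge\sqrt{8d}\,b\,\mathtt v_0\mathtt v_T$. A source supported in a ball of radius $R$ has $\mathtt v_0\le R$. Theorem 1 therefore recovers the rate of Puchkin et al. (2026), with the same order in $n$, $d$ and $D$, at a horizon that does not depend on $n$.

For heavier tails, the horizon has to grow.

**Corollary 4.** *Let $d$ and $D$ be as in Theorem 2.*

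1. *Let $R_0(u)=r_0\log^{1/\alpha}(e/u)$ and $R_T(u)=r_T\log^{1/\beta}(e/u)$, with $\alpha\in(0,\infty]$ and $\beta\in(0,2]$. Put $\gamma=1/\alpha+1/\beta$. If $\gamma<1$, then $\mathfrak R_n\approx D/n$. If $\gamma\ge1$, then*
$$
\mathfrak R_n\approx\frac Dn+\sqrt{\frac Dn}\,\exp\Big\{-\frac12\Big(\frac{\log n}{\kappa r_0r_T}\Big)^{1/\gamma}\Big\}.
$$
2. *In particular, let $\gamma>1$, fix $D$ and $x\in\mathbb R$, and take*
$$
bT=(\gamma-1)\log\log n+\log(2br_0r_T)+x .
$$
*Then $\mathfrak R_n=n^{-1+o(1)}$ if $x\ge0$, and $\mathfrak R_n=n^{-(1+e^{x/\gamma})/2+o(1)}$ if $x<0$.*

3. *If $R_0(u)R_T(u)=r u^{-1/q}$ with $q>1$, then $\mathfrak R_n\approx D/n+e^{-qbT/2}\sqrt{D/n}$.*

**Table 1.** Rates, up to logarithms, and critical horizons for fixed $D$.

| Source / target | Risk at fixed $T$ | Critical value of $bT$ |
|---|---|---|
| bounded / sub-Gaussian | $n^{-1}$ | $0$ |
| sub-Gaussian / sub-Gaussian | $n^{-1}\vee n^{-1/2-1/(2\tau)}$ | $\operatorname{arsinh}(2b\mathtt v_0\mathtt v_T)$ |
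| sub-exponential / sub-Gaussian | $n^{-1/2}e^{-c\log^{2/3}n}$ | $\frac12\log\log n+O(1)$ |
| sub-exponential / sub-exponential | $n^{-1/2}e^{-c\sqrt{\log n}}$ | $\log\log n+O(1)$ |
| bounded / polynomial of order $q$ | $n^{-1/2}$ | $(1+o(1))\,q^{-1}\log n$ |

## 5 Conclusion

The horizon needed for fast rates is set by the product of the tail quantiles of the two marginals. For Weibull tails, the scale $\log\log n$ suggested by Puchkin et al. (2026) is correct exactly when $1/\alpha+1/\beta>1$. Theorems 1 and 2 use the reference only through $\kappa$, so they also hold for a Brownian reference of variance $\varepsilon$, with $\kappa=1/\varepsilon$.

Some gaps remain. The two sides of Theorem 2 differ by $e^{6\bar S}\log^{3/2}n$, so the regime $T\to0$ is not covered. We have not determined the dependence on $D$ when $d<D\wedge4\log^3n$. Finally, the least favourable class depends on $n$, so the lower bounds concern uniform guarantees and not the asymptotics of one fixed model.

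## A On Assumption 2

In our coordinates, Puchkin et al. (2026) assume that, for all $\varphi\in\Phi\cup\{\varphi^*\}$ and $\theta,\theta'\in\Theta$,
$$
-L\|y\|^2-M\le\varphi(y)\le M,\qquad|\varphi_\theta(y)-\varphi_{\theta'}(y)|\le\Lambda_0(1+\|y\|^2)\|\theta-\theta'\|_\infty .\tag{2}
$$
We may take $L,M,\Lambda_0\ge1$. Then Assumption 2 holds with
$$
F_T(y)=2M+L\|y\|^2,\qquad F_0(x)=2M+L(\|x\|^2+d\sigma_T^2),\qquad\Lambda=8\Lambda_0(1+1/b).
$$

The conditions on $g_\theta$ are immediate. Jensen's inequality gives $M-F_0\le\log\mathcal T_T[e^\varphi]\le M$. Hence $|\ell_\theta|\le F_0$ and
$$
\pi^\varphi(y\,|\,x)\le e^{F_0(x)}\mathsf q_T(y\,|\,x).\tag{3}
$$
Apply the Donsker–Varadhan inequality to $\|y-e^{-bT}x\|^2/(4\sigma_T^2)$. By (3), the mean of this function under $\pi^\varphi(\cdot\,|\,x)$ is at most $F_0(x)+d$. Therefore
$$
\int(1+\|y\|^2)\,\pi^\varphi(y\,|\,x)\,dy\le8(1+\sigma_T^2)F_0(x).
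$$
The Lipschitz condition follows because, by Jensen's inequality, $\ell_\theta(x)-\ell_{\theta'}(x)\le\int(\varphi_\theta-\varphi_{\theta'})(y)\,\pi^{\varphi_\theta}(y\,|\,x)\,dy$.

For Weibull tails, these envelopes allow $B$ to be polylogarithmic in $n/\delta$. For sub-Gaussian tails, $B$ is of order $d+\log(n/\delta)$ when the other parameters are fixed. Inequality (3) also shows that (2) and a bounded source force a sub-Gaussian target. Some relaxation of (2) is thus unavoidable in the last row of Table 1.

## B Proof of Theorem 1

### B.1 Proof Insights

For a function $g$ of $y$, define
$$
Kg(x)=\mathbb E[g(Y)\,|\,X=x],\qquad\mathcal E(g)=\mathbb E\operatorname{Var}\big(g(Y)\,|\,X\big).
$$
The risk controls $\mathcal E(g_\theta)$, while the sampling noise depends on $\operatorname{Var}g_\theta(Y)$. We first show that $\mathcal E$ always dominates the variance under another measure $\nu$, which gives less weight to the tails. Below, $\mu(f)$ denotes $\int f\,d\mu$.

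**Lemma B.1.** *Under Assumption 1, the ratio $\mathsf p=\pi^*/(\rho_0\otimes\rho_T)$ can be written as $\mathsf p(x,y)=e^{h(x,y)-\psi_0(x)-\psi_T(y)}$, where*
$$
\mathbb E\psi_0(X)=\mathbb E\psi_T(Y)\in[0,S/2],\qquad\psi_0,\psi_T\ge-S/2\ \text{ almost surely}.
$$
*Consequently, $\mathsf p\le e^{h+S}$ and $\mathsf{KL}(\pi^*,\rho_0\otimes\rho_T)\le S$. The measures $\mu=e^{-\psi_0}\rho_0$ and $\nu=e^{-\psi_T}\rho_T$ have masses in $[e^{-S/2},e^{S/2}]$, and $\pi^*=e^h\,\mu\otimes\nu$.*

**Lemma B.2.** *There is an operator $A:L_2(\nu)\to L_2(\mu)$ with Hilbert–Schmidt norm $\|A\|_{\rm HS}\le\sqrt{V_n}$ such that, for every bounded $g$ and $g^\circ=g-\nu(g)/\nu(1)$,*
$$
\|g^\circ\|_{L_2(\nu)}\le e^{3S/4}\sqrt{\mathcal E(g)},\tag{4}
$$
$$
\operatorname{Var}g(Y)\le\mathcal E(g)+6e^{9S/4}\sqrt{\mathcal E(g)}\;\|Ag^\circ\|_{L_2(\mu)}+4\|g\|_\infty^2\frac{V_n}n .\tag{5}
$$

If $\mathbb Ee^h<\infty$, letting $n\to\infty$ gives the Poincaré inequality $\operatorname{Var}g(Y)\le(1+6e^{3S}\sqrt{\mathbb Ee^h})\,\mathcal E(g)$.

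Using only the operator norm of $A$ in (5) would lead to the rate $D\sqrt{V_n}/n$. The Hilbert–Schmidt bound also limits the number of directions with large variance, and chaining turns this into $\sqrt{DV_n}/n$. Let $P_n$ and $Q_n$ denote averages over the $Z_j$ and the $Y_i$, and let $P$ denote expectation under $\rho_0$. Put
$$
\iota=\log(\Lambda n/\delta),\qquad\omega=\iota\,\big(D+e^{3S}\sqrt{DV_n}\big)/n,
$$
so that $\Upsilon(n,\delta)=B\omega$.

**Lemma B.3.** *Let $\mathcal G$ be a set of at most $e^{2D\iota}$ functions, each bounded by $B$ in absolute value. With probability at least $1-\delta/3$, all $g\in\mathcal G$ satisfy*
$$
|P_nKg-Q_ng|\lesssim\sqrt{\omega\,\mathcal E(g)}+B\omega .
$$

### B.2 Rigorous proof

Since $\log(\pi^*/\pi^{\varphi_\theta})=\ell_\theta(x)-g_\theta(y)$ and $K[e^{g_\theta}]=e^{\ell_\theta}$, the function $\zeta_\theta=\ell_\theta-Kg_\theta$ is non-negative. Define
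$$
\mathcal K(\theta)=\mathsf{KL}(\pi^*,\pi^{\varphi_\theta})=P\zeta_\theta,\qquad\widehat{\mathcal K}(\theta)=P_n\ell_\theta-Q_ng_\theta=P_n\zeta_\theta+P_nKg_\theta-Q_ng_\theta .
$$
The parameter $\widehat\theta$ of the ERM minimizes $\widehat{\mathcal K}$.

**Step 1: discretization and truncation.** Let $\Theta'\subseteq\Theta$ be a $1/(\Lambda n)$-net with $|\Theta'|\le(3\Lambda n)^D\le e^{2D\iota}$. Put $F_0'=(F_0-B)_+$ and $F_T'=(F_T-B)_+$. By Markov's inequality, with probability at least $1-\delta/3$,
$$
P_nF_0'+P_nKF_T'+Q_nF_T'\le6B/n .
$$
We work on this event. Replacing $\theta$ by the nearest point of $\Theta'$ then changes $\mathcal K$ and $\widehat{\mathcal K}$ by $O(B/n)$.

Let $\bar g_\theta$ be $g_\theta$ clipped to $[-B,B]$, and let $\bar\zeta_\theta=\zeta_\theta\wedge2B$. We have $|g_\theta-\bar g_\theta|\le F_T'$ and $0\le\zeta_\theta-\bar\zeta_\theta\le F_0'+KF_T'$. Hence
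$$
|\widehat{\mathcal K}(\theta)-\mathcal K(\theta)|\lesssim|(P_n-P)\bar\zeta_\theta|+|P_nK\bar g_\theta-Q_n\bar g_\theta|+B/n.\tag{6}
$$

**Step 2: curvature.** Let $\xi=g_\theta(Y)-\ell_\theta(X)$. Since $\mathbb Ee^\xi=1$,
$$
\mathcal K(\theta)=\mathbb E(e^\xi-1-\xi)\ge\mathbb E\frac{\xi^2}{2+|\xi|}\ge\frac{\mathbb E(|\xi|\wedge2B)^2}{2+2B}.
$$
The difference between $\bar g_\theta(Y)$ and $\ell_\theta(X)$ clipped to $[-B,B]$ is at most $|\xi|\wedge2B$ in absolute value. Conditional expectation is the best predictor in $L_2$, so
$$
\mathcal E(\bar g_\theta)\le4B\,\mathcal K(\theta).\tag{7}
$$

**Step 3: the oracle inequality.** We have $P\bar\zeta_\theta^2\le2B\mathcal K(\theta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/3$,
$$
|(P_n-P)\bar\zeta_\theta|\lesssim\sqrt{B\mathcal K(\theta)D\iota/n}+BD\iota/n\qquad\text{for all }\theta\in\Theta'.
$$
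Apply Lemma B.3 to $\{\bar g_\theta:\theta\in\Theta'\}$, and use (6), (7) and Step 1. Writing $\Upsilon=\Upsilon(n,\delta)$, we obtain with probability at least $1-\delta$ that
$$
|\widehat{\mathcal K}(\theta)-\mathcal K(\theta)|\lesssim\sqrt{\Upsilon\,\mathcal K(\theta)}+\Upsilon\qquad\text{for all }\theta\in\Theta .
$$
Comparing $\widehat\theta$ with a minimizer of $\mathcal K$ gives
$$
\mathcal K(\widehat\theta)-\Delta\lesssim\sqrt{\Upsilon\,(\mathcal K(\widehat\theta)-\Delta)}+\sqrt{\Upsilon\Delta}+\Upsilon .
$$
Young's inequality absorbs the first term on the right. ∎

### B.3 Proof of Lemma B.1

The function $\log\mathsf p-h$ is a sum of a function of $x$ and a function of $y$. This defines almost surely finite $\psi_0$ and $\psi_T$. The marginal constraint reads
$$
e^{\psi_0(x)}=\int e^{h(x,y)-\psi_T(y)}\rho_T(y)\,dy\qquad\text{for $\rho_0$-almost every }x.\tag{8}
$$
Since $h(x,\cdot)\in L_1(\rho_T)$, finiteness of this integral implies that $(\psi_T)_-$ is integrable. By symmetry, so is $(\psi_0)_-$.

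The negative part of $\log\mathsf p$ is $\pi^*$-integrable, and $\psi_0+\psi_T=h-\log\mathsf p$. Thus $\psi_0$ and $\psi_T$ are integrable, and
$$
S_0:=\mathbb E\psi_0(X)+\mathbb E\psi_T(Y)=S-\mathsf{KL}(\pi^*,\rho_0\otimes\rho_T)\le S .
$$
Shift them by opposite constants so that both means equal $S_0/2$.

The function $h(x,\cdot)$ has mean zero under $\rho_T$. Jensen's inequality in (8) therefore gives $\psi_0\ge-S_0/2$, and likewise $\psi_T\ge-S_0/2$. Taking means shows that $S_0\ge0$. These pointwise bounds give the upper bounds on $\mathsf p$, $\mu(1)$ and $\nu(1)$. Jensen's inequality gives the lower bounds on the masses. ∎

### B.4 Proof of Lemma B.2

**Step 1: proof of (4).** The function $h(\cdot,y)$ has mean zero under $\rho_0$. By Jensen's inequality,
$$
\int\mathsf p(x,y)\,\mathsf p(x,y')\,\rho_0(x)\,dx\ge e^{-S-\psi_T(y)-\psi_T(y')}.
$$
Writing the conditional variance with two conditionally independent copies of $Y$, we get
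$$
\mathcal E(g)\ge\frac{e^{-S}}2\iint\big(g(y)-g(y')\big)^2\nu(dy)\,\nu(dy')=e^{-S}\nu(1)\,\|g^\circ\|^2_{L_2(\nu)} .
$$
This proves (4), since $\nu(1)\ge e^{-S/2}$.

**Step 2: the source side.** Write $\mathcal E=\mathcal E(g)$, $f=Kg^\circ$ and $c=\mu(f)/\mu(1)$. We have
$$
\mathbb E\operatorname{Var}(f(X)\,|\,Y)\le\mathbb E\big(f(X)-g^\circ(Y)\big)^2=\mathcal E .
$$
Step 1 with the variables exchanged gives $\|f-c\|_{L_2(\mu)}\le e^{3S/4}\sqrt{\mathcal E}$.

To bound $c$, consider the measure $\lambda=e^{-h_+}\pi^*$, which is at most both $\pi^*$ and $\mu\otimes\nu$. Since $\mathbb Ee^{-h}=\mu(1)\nu(1)\le e^S$, we have
$$
\mathbb Eh_-\le\log(1+\mathbb Ee^{-h})\le S+\log2 .
$$
Hence $\lambda(1)\ge e^{-\mathbb Eh_+}\ge e^{-2S}/2$. Now take $L_2(\lambda)$-norms in the identity
$$
c=\big(c-f(x)\big)+\big(f(x)-g^\circ(y)\big)+g^\circ(y).
$$
This yields $|c|\sqrt{\lambda(1)}\le3e^S\sqrt{\mathcal E}$, and so
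$$
\|f\|_{L_2(\mu)}\le e^{3S/4}\sqrt{\mathcal E}+e^{S/4}|c|\le6e^{9S/4}\sqrt{\mathcal E}.
$$

**Step 3: splitting the coupling.** Let $A$ have kernel $e^{h}\mathbb 1\{h\le\log n\}$ with respect to $\nu$. Since $\pi^*=e^h\mu\otimes\nu$,
$$
\|A\|_{\rm HS}^2=\mathbb E\big[e^h\mathbb 1\{h\le\log n\}\big]\le V_n,\qquad\mathbb P(h>\log n)\le V_n/n.
$$
Moreover,
$$
\operatorname{Var}g(Y)\le\mathbb Eg^\circ(Y)^2=\mathcal E+\mathbb Ef(X)g^\circ(Y).
$$
The event $\{h\le\log n\}$ contributes $\langle f,Ag^\circ\rangle_{L_2(\mu)}$ to the last expectation. Its complement contributes at most $4\|g\|_\infty^2V_n/n$. Step 2 and the Cauchy–Schwarz inequality give (5). ∎

### B.5 Proof of Lemma B.3

Sudakov's inequality (Vershynin, 2018, Section 7.4) states that a set of Gaussian width $w$ can be covered by $\exp(Cw^2/\epsilon^2)$ balls of radius $\epsilon$. The image of the unit ball under $A$ is an ellipsoid of width at most $\|A\|_{\rm HS}$. For every $k\ge1$, it can thus be covered by at most $e^k$ balls of radius $O(\sqrt{V_n/k})$.

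Fix $t=2^iB^2/n$ with $0\le i\le\lceil\log_2n\rceil$, and let $\mathcal G_t=\{g\in\mathcal G:\mathcal E(g)\le t\}$. Choose $N$ with $2^N\le D<2^{N+1}$. By (4), for each $0\le j\le N$ there is a map $g\mapsto g_j$ from $\mathcal G_t$ to itself that takes at most $\exp(2^j)$ values and satisfies
$$
\|A(g-g_j)^\circ\|_{L_2(\mu)}\lesssim e^{3S/4}\sqrt{2^{-j}tV_n}.
$$

Set $g_{-1}=0$ and $g_{N+1}=g$. For $0\le j\le N+1$, the increment $g_j-g_{j-1}$ takes at most $\exp(2^{j+1}\iota)$ values, is bounded by $2B$, and has $\mathcal E(g_j-g_{j-1})\le4t$. By (5), its variance is at most a constant times
$$
v_j=t+e^{3S}t\sqrt{2^{-j}V_n}+B^2V_n/n .
$$
For $j=0$, this uses (4) and $\|A\|\le\|A\|_{\rm HS}$. The operator $K$ is linear, preserves means, and increases neither variances nor uniform norms. The same bounds therefore hold for $K(g_j-g_{j-1})$.

Apply Bernstein's inequality with failure probability $2\exp(-2^{j+3}\iota)$ to every increment of level $j$, separately for the two samples. There are at most $n$ values of $t$, so the total failure probability is at most $4n\sum_{j\ge0}\exp(-6\cdot2^j\iota)\le\delta/3$. Outside the failure event, for every $t$ and $g\in\mathcal G_t$,
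$$
|P_nKg-Q_ng|\lesssim\sum_{j=0}^{N+1}\Big(\sqrt{\frac{2^jv_j\iota}n}+\frac{2^jB\iota}n\Big)\lesssim\sqrt{t\omega}+B\omega,
$$
because each part of the sum grows geometrically in $j$.

Every $g\in\mathcal G$ has $\mathcal E(g)\le B^2$, so it belongs to some $\mathcal G_t$ with $t\le2\mathcal E(g)\vee B^2/n$. Since $\omega\ge1/n$, the lemma follows. ∎

## C Proof of Theorem 2

### C.1 Proof Insights

Place a source cluster of mass $s$ at distance $a$ from the bulk, and a target cluster in the same direction at distance $a'$. Put $z=\kappa aa'$. In the Schrödinger coupling, a mass of about $w=\sqrt{se^{-z}}$ passes between the cluster and the bulk in each direction.

Changing the potential on the target cluster by a constant factor costs about $w$ in KL divergence. It also changes the mass of that cluster by about $w$, while the sampling error of this mass is $\sqrt{s/n}$. The change is therefore undetectable once $e^z$ is of order $n$. We use $D$ such perturbations in nearly orthogonal directions.

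### C.2 The least favourable family

Choose unit vectors $e_1,\dots,e_D$ with $|\langle e_i,e_j\rangle|\le1/\log n$ for $i\ne j$. If $d\ge D$, take them orthogonal. If $d\ge4\log^3n$, normalized random sign vectors work with positive probability, by Hoeffding's inequality and a union bound. Put $e_0=0$ and $e_{-j}=-e_j$. Any two of these $2D+1$ points are at distance at least $1$.

Let $a\ge0$, $a'>0$ and $p\in[0,1/4]$, and put $s=p/(2D)$ and $z=\kappa aa'$. We consider two cases.

- **Case I:** $z\le\log n$ and $pe^z\ge128D$. Set $w=\sqrt{se^{-z}}$ and $t=10^{-3}\sqrt{e^z/n}$. Then $w\le s/8$.
- **Case II:** $a=p=0$. Set $w=1/(64D)$ and $t=10^{-3}\sqrt{D/n}$.

In both cases, $Dw\le1/64$, $t\le10^{-3}$ and $tw\ge10^{-5}/n$.

Take $0<\varsigma\le c_0a'/(\sqrt d\log n)$, where $c_0\le1/2$ is a small absolute constant. For a standard Gaussian vector $G$, this ensures that
$$
\kappa\varsigma a\le1/2,\qquad\mathbb P(\varsigma\|G\|\ge a'/2)\le tw/10.\tag{9}
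$$

The source is the law of $X=ae_I+\epsilon U$. Here $U$ is uniform on the unit ball. The independent label $I$ has probabilities $s_0=1-p$ and $s_i=s$ for $1\le|i|\le D$.

For $\theta\in[-1,1]^D$, set $w_0=1$ and $w_j=w(1+t\theta_{|j|})$ for $j\ne0$, and define
$$
\varphi_\theta(y)=\frac{\|y\|^2}{2\sigma_T^2}+\log\sum_{j=-D}^Dw_j\exp\Big\{-\frac{\|y-a'e_j\|^2}{2\varsigma^2}\Big\}.\tag{10}
$$
This is a LightSB class, and it belongs to $\mathfrak F_D$ because $t\le1/2$. Completing the square shows that, under $\pi^{\varphi_\theta}$,
$$
Y=a'e_J+\kappa\varsigma^2X+\varsigma G,\qquad\mathbb P(J=j\,|\,X)\propto w_je^{\kappa a'\langle X,e_j\rangle},\tag{11}
$$
where $G$ is independent of $(X,J)$. The vectors $X$, $e_J$ and $Y$ are symmetric, hence centred.

**Lemma C.1.** *For all sufficiently small $\epsilon>0$, every estimator satisfies*
$$
\max_{\theta\in\{-1,1\}^D}\mathbb E_\theta\,\mathsf{KL}(\pi^{\varphi_\theta},\widetilde\pi)\gtrsim Dwt^2 .
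$$
*The right-hand side is of order $\sqrt{Dpe^z}/n$ in Case I and $D/n$ in Case II. In Case I, we also have $\mathbb P_\theta(J\ne0)\le2p$ for all these $\theta$.*

### C.3 Rigorous proof

**Step 1: the upper bound.** For $\Phi\in\mathfrak F_D$ and $\varphi^*\in\Phi$, Assumption 2 holds with $F_0=F_T=B=2$ and $\Lambda=1$. The loss of the ERM is at most $4$.

Condition (1) gives
$$
\mathbb P\big(\kappa\|X-\mathbb EX\|\|Y-\mathbb EY\|>H(u)\big)\le2u .
$$
Comparing quantile functions, we see that Assumption 1 holds, that $S\le2\bar S$, and that
$$
V_n\le2\int_0^1\big(n\wedge e^{H(u)}\big)\,du\le2\int_0^1\Big(n\wedge\frac{W_n}u\Big)du\le2(1+W_n\log n).
$$
Since $W_n\ge1$, Theorem 1 with $\delta=1/n$ gives the upper bound.

**Step 2: choice of parameters.** If $W_n<8000D$, use Case II with $u=1$ and $a'=R_T(1)/2$.

Otherwise, choose $u$ with $u(n\wedge e^{H(u)})\ge W_n/2$, and put
$$
p=u/4,\qquad a'=(1-1/\log n)R_T(u).
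$$
Choose $a\le(1-1/\log n)R_0(u)$ so that $z=(1-1/\log n)^2\,(H(u)\wedge\log n)$. Then $z\ge(H(u)\wedge\log n)-2$. Hence $pe^z\ge W_n/(8e^2)\ge128D$, and Case I applies.

In both cases $a'\ge\mathtt v/2$, so we may take any $\varsigma\le c_0\mathtt v/(2\sqrt d\log n)$. Lemma C.1 then gives a lower bound of order $(D+\sqrt{DW_n})/n$.

**Step 3: verification of (1).** Take $\epsilon\le R_0(1)/\log n$, small enough that $\kappa\varsigma\|X\|\le1$. Fix $v\in(0,1]$. By (11) and Gaussian concentration, with probability at least $1-v/2$,
$$
\|Y-a'e_J\|\le\varsigma(1+\|G\|)\le4\varsigma\sqrt{d\log(e/v)}\le R_T(v)/\log n.\tag{12}
$$
If $v\le u$, then $\|X\|\le R_0(v)$ almost surely, and (12) implies $\|Y\|\le R_T(v)$.

If $v>u$, then
$$
\mathbb P(\|X\|>R_0(v))\le p\le v,\qquad\mathbb P(\|Y\|>R_T(v))\le\mathbb P(J\ne0)+v/2\le v .
$$
This proves (1). ∎

**Remark.** For Weibull tails, the family (10) also satisfies the conditions (2) of Puchkin et al. (2026). If $\varsigma^2\le\sigma_T^2/2$, then
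$$
-\frac{\|y\|^2}{2\varsigma^2}\le\varphi_\theta(y)\le1+\frac{a'^2}{\sigma_T^2}.
$$
In Step 2 we have $u\ge1/n$, so $a'\le R_T(1/n)$. Thus (2) holds with $L$ and $M$ polynomial in $d$ and $\log n$. This remains true, with $\Lambda_0=2$, after subtracting the stationary mean of $\varphi_\theta$, as their normalization requires.

### C.4 Proof of Lemma C.1

In Steps 1 and 2 we set $\epsilon=0$.

**Step 1: neighbouring parameters are hard to distinguish.** Let $\theta,\theta'\in\{-1,1\}^D$ differ only in coordinate $l$, with $\theta_l=-1$. Let $\pi_{ij}$ and $\pi'_{ij}$ be the corresponding laws of $(I,J)$, and put $q_i=\mathbb P_\theta(|J|=l\,|\,I=i)$. Passing to $\theta'$ multiplies $w_{\pm l}$ by $1+\eta$, where $0<\eta\le4t$. Hence
$$
|\pi'_{ij}-\pi_{ij}|=\pi_{ij}\frac{\eta\,|\mathbb 1\{|j|=l\}-q_i|}{1+\eta q_i},\qquad\sum_{i,j}|\pi'_{ij}-\pi_{ij}|\le8t\sum_is_iq_i(1-q_i).\tag{13}
$$
Note that $w/2\le w_j\le3w/2$ for $j\ne0$, so $q_0\le3w$.

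In Case II, (13) bounds the $\chi^2$-divergence between the two laws of $J$ by $16t^2q_0\le1/(4n)$. By data processing, the same bound holds for the laws of $Y$.

In Case I, we have $\mathbb P(J=j\,|\,I=i)\propto w_je^{z\langle e_i,e_j\rangle}$. For $i\ne0$, the term $j=i$ is at least $we^z/2=s/(2w)$. Every other exponent is at most $1$, so the other terms sum to at most $1+3eDw\le2$. Therefore
$$
\mathbb P_\theta(J\ne i\,|\,I=i)\le\frac{4w}s\le\frac12\quad(i\ne0),\qquad q_i\le\frac{6ew^2}s\quad(i\ne0,\pm l).
$$
Also $\pi_{00}\ge(1-p)/(1+3Dw)\ge1/2$. It follows that $\pi_{jj}\ge s/2$ for every $j$, and that
$$
\sum_is_iq_i(1-q_i)\le3w+8w+12eDw^2\le12w .
$$

Given $(I,J)=(i,j)$, the vector $Y$ has the density $\phi_{ij}$ of $\mathcal N(a'e_j+\kappa\varsigma^2ae_i,\varsigma^2I_d)$, which does not depend on $\theta$. By (9),
$$
\int\frac{\phi_{ij}^2}{\phi_{jj}}=\exp\big\{\kappa^2\varsigma^2a^2\|e_i-e_j\|^2\big\}\le e .
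$$
By Minkowski's inequality and (13), the $\chi^2$-divergence between the two laws of $(J,Y)$ is at most
$$
\sum_j\int\frac{\big(\sum_i(\pi'_{ij}-\pi_{ij})\phi_{ij}\big)^2}{\pi_{jj}\phi_{jj}}\le\frac{2e}s\Big(\sum_{i,j}|\pi'_{ij}-\pi_{ij}|\Big)^2\le\frac{2e\,(96tw)^2}s\le\frac1{4n}.
$$
The last step uses $t^2w^2/s=10^{-6}/n$.

In both cases, Pinsker's inequality shows that the two laws of $(Y_1,\dots,Y_n)$ are at total variation distance at most $8^{-1/2}<1/2$. In Case I we also have $\mathbb P_\theta(J\ne0)\le p+3Dw<2p$ for every $\theta$.

**Step 2: the couplings are separated.** For $1\le l\le D$, let $C_l$ be the union of the open balls of radius $a'/2$ centred at $\pm a'e_l$. These sets are disjoint. When $\varsigma\|G\|<a'/2$ and $I=0$, the events $\{Y\in C_l\}$ and $\{|J|=l\}$ coincide. Put
$$
m_l(\theta)=\mathbb P_\theta(Y\in C_l\,|\,I=0),\qquad\bar m=\frac{2w}{1+2Dw}\in[1.9w,2w].
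$$
We have $\mathbb P_\theta(|J|=l\,|\,I=0)=\bar m(1+t\theta_l)/(1+\eta')$ for some $|\eta'|\le2Dwt\le t/32$. Together with (9), this gives
$$
\theta_l\big(m_l(\theta)-\bar m\big)>tw,\qquad m_l(\theta)<4w\qquad\text{for all }\theta\in\{-1,1\}^D.\tag{14}
$$

**Step 3: reduction to testing.** The map $x\mapsto\mathrm{Law}_\theta(J,Y\,|\,X=x)$ is continuous in total variation. The finitely many strict inequalities at the ends of Steps 1 and 2 therefore persist for small $\epsilon>0$, and then $\rho_0$ is a density.

Given an estimator, let $\widetilde m_l$ be the average of $\widetilde\pi(C_l\,|\,x)$ over the law of $\epsilon U$. Set $\widetilde\theta_l=1$ if $\widetilde m_l\ge\bar m$, and $\widetilde\theta_l=-1$ otherwise. Keep only the contribution of $I=0$ to the loss. Convexity, data processing and the Hellinger lower bound for the KL divergence give
$$
\mathsf{KL}(\pi^{\varphi_\theta},\widetilde\pi)\ge\frac34\sum_{l=1}^D\Big(\sqrt{m_l(\theta)}-\sqrt{\widetilde m_l}\Big)^2\ge\frac{3wt^2}{64}\sum_{l=1}^D\mathbb 1\{\widetilde\theta_l\ne\theta_l\}.
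$$
For the second inequality, note that $\widetilde\theta_l\ne\theta_l$ places $\bar m$ between $m_l(\theta)$ and $\widetilde m_l$, and use (14).

The source sample is independent of the target sample, and its law does not depend on $\theta$. Neighbouring parameters thus give data laws at total variation distance at most $1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), the expected number of wrong coordinates is at least $D/4$ for some $\theta$. ∎

## D Proofs of the corollaries

### D.1 Proof of Corollary 3

We may centre $X$ and $Y$. A centred sub-Gaussian vector with proxy $\mathtt v^2$ satisfies
$$
\mathbb Ee^{\lambda\|\xi\|^2/(2\mathtt v^2)}\le(1-\lambda)^{-d/2},\qquad0\le\lambda<1.\tag{15}
$$
This follows by integrating the defining inequality over $u\sim\mathcal N(0,\lambda\mathtt v^{-2}I_d)$.

**Step 1: the case $\tau<1$.** Let $\Xi=\iint e^{2h}\rho_0\,\rho_T$. Integrating first in $y$ and then using (15) gives $\Xi\le(1-\tau^2)^{-d/2}$. By the Donsker–Varadhan inequality and Lemma B.1,
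$$
2S\le\mathsf{KL}(\pi^*,\rho_0\otimes\rho_T)+\log\Xi\le S+\log\Xi .
$$
Lemma B.1 also gives $V_n\le\mathbb Ee^h\le e^S\Xi$. Hence $e^{3S}\sqrt{V_n}\le\Xi^4$.

**Step 2: the upper bound for $\tau\ge1$.** We have
$$
|h|\le\frac\tau2\Big(\frac{\|X\|^2}{2\mathtt v_0^2}+\frac{\|Y\|^2}{2\mathtt v_T^2}\Big),
$$
so $S\le\tau d/2$. Take $\lambda=(1-1/\log n)/\tau$. The Cauchy–Schwarz inequality and (15) give
$$
V_n\le n^{1-\lambda}\,\mathbb Ee^{\lambda|h|}\le e\,n^{1-1/\tau}\log^{d/2}n .
$$
Now apply Theorem 1 with $\delta=1/n$.

**Step 3: the lower bound.** Let $\tau>1$ and $\varrho=\tau^{-1}\log n$. Use Case I with one active parameter, the others having no effect, and with
$$
p=e^{-\varrho}/2,\qquad(a,a')=(1-1/\log n)\sqrt{2\varrho}\;(\mathtt v_0,\mathtt v_T).
$$
Then $\log n-2\le z\le\log n$, and the conditions of Case I hold for large $n$. Lemma C.1 gives a risk of order at least $n^{-1/2-1/(2\tau)}$.

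It remains to check the variance proxies. For every $k\ge1$,
$$
\frac{(2k)!}{k!}\ge\exp\int_k^{2k}\log x\,dx=(4k/e)^k\ge(4\varrho)^ke^{-\varrho}.
$$
Comparing power series gives $1+e^{-\varrho}(\cosh x-1)\le e^{x^2/(4\varrho)}$.

The vectors $e_I$ and $e_J$ are symmetric and are non-zero with probability at most $e^{-\varrho}$. They are therefore sub-Gaussian with proxy $1/(2\varrho)$. The square root of the optimal proxy is subadditive. For small $\epsilon$ and $\varsigma$, (11) then shows that $X$ and $Y$ have proxies $\mathtt v_0^2$ and $\mathtt v_T^2$.

For $\tau=1$, use Case II with one active parameter and small $a'$, $\varsigma$ and $\epsilon$. ∎

### D.2 Proof of Corollary 4

Since $T$ is bounded away from zero, $\kappa$ and $\bar S$ are bounded. By Theorem 2, it suffices to compute $W_n$.

For part 1, put $\tau=\kappa r_0r_T$ and substitute $u=e^{1-y}$. This gives
$$
\log W_n=\sup_{y\ge1}\big\{1-y+(\log n\wedge\tau y^\gamma)\big\}.
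$$
For $\gamma<1$, the supremum is bounded. For $\gamma\ge1$, the expression is convex up to $y_n=(\log n/\tau)^{1/\gamma}$ and decreasing afterwards. Hence $W_n=e^\tau\vee ne^{1-y_n}$.

In part 2, $\tau=(1+o(1))\,e^{-x}\log^{1-\gamma}n$, so $y_n=(1+o(1))\,e^{x/\gamma}\log n$.

For part 3, put $\tau=\kappa r$ and substitute $y=\tau u^{-1/q}$. Then
$$
W_n=\sup_{y\ge\tau}\,(\tau/y)^q\,(n\wedge e^y).
$$
The function $y-q\log y$ is convex, so $W_n=e^\tau\vee n(\tau/\log n)^q$. Finally, $\kappa$ is of order $e^{-bT}$. ∎
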